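\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\signs}{\{\pm1\}}
\newcommand{\AND}{\mathrm{AND}}
\renewcommand{\epsilon}{\varepsilon}

\title{Beyond the Ladder: Scoring Every Submission Is Hard,\\ Even for the Simplest Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The organizer of a competition would like to report an accurate score for every
submission, even though submissions depend on earlier scores. The Ladder of Blum
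and Hardt settles for tracking the best score, because every efficient mechanism
with $n$ holdout points can be made to fail after about $n^2$ submissions. The
classifiers behind that impossibility result decrypt ciphertexts. It has remained
unclear whether ordinary classifiers raise the same obstacle.

We show that they do, and we determine its size. If sparse noisy parities are
hard, then the number of points an efficient mechanism needs to score $k$
adaptively chosen \emph{conjunctions} over $d$ binary features to within a small
error $\alpha$ is
\[
\frac1{\alpha^2}+\min\left\{\frac d{\alpha^2},\ \frac{\sqrt k}{\alpha}\right\},
\]
up to a factor $d^{\epsilon}$. The same holds for linear classifiers. The lower
bound applies to sparse data, on which a mechanism with unlimited running time
needs only $\mathrm{polylog}(dk/\alpha)/\alpha^2$ points.

We also prove hardness without any cryptographic assumption. An efficient
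mechanism that scores $d^2$ conjunctions from
$d^{1-\epsilon}\mathrm{poly}(1/\alpha)$ points would give polynomial-size
circuits that learn DNF formulas under every distribution.
\end{abstract}

\section{Introduction}

A machine learning competition runs on feedback. Participants submit
classifiers, the organizer evaluates them on a holdout set, and the reported
scores guide the next submissions. Later classifiers therefore depend on the
holdout, and their empirical loss can drift far from their true loss.

Blum and Hardt~\cite{BH15} addressed this with the Ladder, which keeps the best
score accurate over a very large number of submissions. It does so by
withholding the score of any submission that is not a clear improvement. Their
reason for withholding it was a hardness theorem: no efficient mechanism with $n$
points can accurately score much more than $n^2$ adaptively chosen
classifiers~\cite{HU14,SU15}. They left aside the general problem of scoring
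every submission, which Dwork et al.~\cite{DFH15} had raised.

The statistical side of the general problem is now well understood~\cite{GLL26}.
Over $d$ binary features, roughly $\sqrt d/\alpha^2$ points suffice to score
polynomially many submissions to within $\alpha$. If each point has few nonzero
features, the dependence on $d$ becomes polylogarithmic. The mechanism that
achieves this keeps a weight for every element of the data domain, which makes
it far too slow.

The known reason why it cannot be made fast involves submissions that evaluate a
decryption algorithm. Real participants do not submit such classifiers, and an
organizer is free to forbid them. One could therefore hope that a competition
restricted to rules or linear models can give full feedback, efficiently, from a
small holdout. This paper rules out that hope under standard hardness
assumptions.

\subsection{Our Contributions}

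We introduce the \emph{steering attack}. Like the boosting attack
of~\cite{BH15}, it submits random-looking classifiers and correlates them with
the feedback. Unlike that attack, it succeeds against every efficient mechanism.
It yields three results.

\begin{enumerate}
\item Assuming that sparse noisy parities are hard, an efficient mechanism that
scores $k$ conjunctions to within $\alpha$ needs
$\Omega(\min\{d^{1-\epsilon}/\alpha^2,\sqrt k/\alpha\})$ points
(Theorem~\ref{thm:main}). Plain empirical scoring and the general-purpose
mechanism of~\cite{GLL26} nearly match this in all three parameters. Once $k$
exceeds $d^2/\alpha^2$, no efficient mechanism does much better than reporting
raw holdout losses.

\item In the first result $\alpha$ must lie below a constant that depends on
$\epsilon$ and on the exponent of the running time. For linear classifiers we
obtain a lower bound at an absolute constant error, assuming subexponential
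hardness of dense noisy parities (Theorem~\ref{thm:linear}).

\item Scoring conjunctions from a sublinear number of points is at least as hard
as learning DNF formulas in the \emph{worst case} (Theorem~\ref{thm:dnf}). The
computational lower bounds of~\cite{HU14,SU15} assume one-way functions.
\end{enumerate}

The main difficulty is that a conjunction has only $O(d)$ bits of description.
Earlier attacks send a separate secret message to each individual in the
population, which is impossible when there are $d/\alpha^2$ individuals. Our
attack lets about $1/\alpha^2$ individuals share a single sign. The sign is drawn
from a bounded multilinear function of their private bits. This moves the true
loss by about $\alpha$ and still allows the feedback to be attributed to
individuals.

All of our lower bounds are conditional, and they are false for mechanisms with
unlimited running time. We do not address the optimal error for tracking only the
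best score.

\subsection{Related Work}

Dwork et al.~\cite{DFH15} and Bassily et al.~\cite{BNS16} obtained mechanisms for
adaptive queries from differential privacy. Hardt~\cite{Har17} used those tools
to improve the error of the Ladder from about $n^{-1/3}$ to about $n^{-2/5}$.
Gribelyuk et al.~\cite{GLL26} recently gave nearly optimal sample bounds for
general queries. Huh~\cite{Huh26} obtains efficient mechanisms by restricting the
data distribution, whereas we study restrictions on the classifiers.

The closest earlier results are those of Hardt and Ullman~\cite{HU14} and Steinke
and Ullman~\cite{SU15}. We take from them the plan of identifying holdout points
with a fingerprinting code~\cite{Tar03}, retiring those points, and hiding all
others computationally. Their arguments also give unconditional lower bounds,
which Lyu and Talwar~\cite{LT24} strengthened to roughly $\sqrt d/\alpha^2$.
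Unconditional arguments cannot go much beyond that. To our knowledge no larger
lower bound was known for conjunctions or for linear classifiers on $\bits^d$.

Simple queries have been studied more in differential privacy. Hardness is known
for constant-depth circuits~\cite{Ull13}, and for conjunctions when the algorithm
must output synthetic data~\cite{UV11} or use only statistical
queries~\cite{GHRU11}. The last work relates query release to agnostic learning in
the statistical query model. Our mechanisms need not be private and are not
restricted in either of these ways.

Several of our ingredients have earlier sources. The integration by parts in
Claim~\ref{claim:score} is the fingerprinting lemma~\cite{BSU17}, in its form with
likelihood scores~\cite{CWZ23}. Groups of $1/\alpha^2$ individuals appear in the
privacy lower bounds of~\cite{BUV14}. The function $g_A$ below is a classical
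Riesz product~\cite{Zyg59}. Using a hard learning problem as a source of
pseudorandom bits goes back to~\cite{BFKL93}.

\subsection{Preliminaries}

The data domain is $\bits^d$ and labels lie in $\bits$. The \emph{true loss} of a
classifier $f$ under a distribution $\cD$ is
$R_\cD(f)=\Pr_{(x,y)\sim\cD}\{f(x)\ne y\}$. A \emph{conjunction} is an AND of
features and negated features. A \emph{linear classifier} outputs $1$ when an
affine function of $x$, given by integer coefficients, is positive. Every
conjunction is a linear classifier.

In the \emph{$(\ell,w)$ noisy parity problem}, a key $T$ is drawn uniformly from
the $w$-element subsets of $[\ell]$. An example is a pair $(a,\xi)$ with $a$
uniform in $\signs^\ell$ and $\xi=e\prod_{u\in T}a_u$. The sign $e$ is
independent and equals $-1$ with probability $1/4$. The problem is
\emph{$H$-hard} if no circuit of size $H$ has advantage $1/H$ or more in
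distinguishing independent examples with a common key from examples in which
$\xi$ is an independent uniform sign.

\begin{assumption}\label{ass:parity}
For every $c$ and every sufficiently large constant $w$, the $(\ell,w)$ noisy
parity problem is $\ell^c$-hard for all large $\ell$.
\end{assumption}

Known algorithms take time $\ell^{\Omega(w)}$; see~\cite{Val15}. The assumption
asks only that the exponent tend to infinity with $w$.

\section{Adaptive Scoring of Every Submission}

A \emph{mechanism} receives a holdout of $n$ independent draws from $\cD$. In
round $t=1,\dots,k$ it receives the description of a classifier $f_t$ and returns
a number $R_t$. The analyst who chooses $f_t$ may be randomized, may depend on
$\cD$, and sees the earlier answers. The analyst does not see the holdout. The
\emph{size} of a mechanism is the total size of the randomized circuits that
carry out all $k$ rounds, passing state from each round to the next.

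\begin{definition}
A mechanism is \emph{$\alpha$-accurate} on $k$ classifiers from a class if, for
every $\cD$ and every analyst who submits members of that class,
\[
\Pr\left\{\max_{1\le t\le k}|R_t-R_\cD(f_t)|\le\alpha\right\}\ge\frac9{10}.
\]
\end{definition}

A leaderboard that accurately shows the best score of each of $k$ colluding
accounts must be such a mechanism, since each account can submit once. Our lower
bounds therefore apply to those leaderboards too.

\subsection{Known upper bounds}\label{sec:upper}

The following sample sizes suffice for conjunctions and for linear classifiers.
We use them only for comparison.
\begin{enumerate}
\item $n=O(d/\alpha^2)$, by reporting empirical losses. Both classes have VC
dimension $O(d)$.
\item $n=(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(k/\alpha)$, by
\cite[Theorem~1.2]{GLL26}. This mechanism reweights the holdout and makes noisy
comparisons. Like the first, it is efficient.
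\item $n=(\sqrt{\log|\mathcal U|}/\alpha^2)\,\mathrm{polylog}(k/\alpha)$ when
$\cD$ is supported on a known set $\mathcal U$, by \cite[Theorem~1.5]{GLL26}.
This mechanism maintains a distribution on $\mathcal U$. For points with $s$
nonzero features, $\log|\mathcal U|=O(s\log d)$.
\end{enumerate}
In the other direction, estimating a single loss already requires
$\Omega(1/\alpha^2)$ points.

\section{The Steering Attack}

We describe the attack for an abstract population. Later sections realize the
population with concrete classifiers.

\begin{definition}
A \emph{population} with parameters $(B,m,\lambda)$ has $N=Bm$ \emph{members},
divided into $B$ \emph{cells} of size $m$. Each member $j$ has a distribution
$\cD_j$ on labeled points, and $\cD$ is their uniform mixture. Each cell $b$ has a
distribution $P_b$ that produces a \emph{probe} $a_b$ together with one
\emph{pad} $\xi_j\in\signs$ for each $j\in b$. It also has a real function
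$\Phi_b$ of the probe. Any probes $a=(a_b)$ and signs $\sigma\in\signs^B$
determine a classifier $f_{a,\sigma}$ with
\begin{equation}\label{eq:loss}
R_\cD(f_{a,\sigma})=\frac12-\frac\lambda N\sum_{b=1}^B\sigma_b\,\Phi_b(a_b).
\end{equation}
\end{definition}

For a subset $A$ of a cell and real numbers $\mu_j$, put
\[
g_A(\mu,\xi)=\frac13\,\mathrm{Im}\prod_{j\in A}(1+\mathrm i\,\mu_j\xi_j),
\qquad \mathrm i=\sqrt{-1}.
\]
This is a real multilinear polynomial in the products $\mu_j\xi_j$, and it is odd
in $\mu$. Write $\partial_j$ for $\partial/\partial\mu_j$. If
$|\mu_j|\le1/(4\sqrt m)$ for all $j$, then
\begin{equation}\label{eq:bounded}
|g_A|,\ |\partial_jg_A|\le\frac13\Bigl(1+\frac1{16m}\Bigr)^{m/2}<\frac12.
\end{equation}

\begin{definition}
A population is \emph{$\rho$-responsive} if for every cell $b$, every
$A\subseteq b$ and every $p\in[0,1]$, setting all $\mu_j=p/(4\sqrt m)$ gives
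\[
\E_{P_b}\Phi_b^2\le m
\qquad\text{and}\qquad
\E_{P_b}[g_A\Phi_b]\ge\frac{\rho\,p\,|A|}{\sqrt m}.
\]
\end{definition}

The attack appears in Figure~\ref{fig:attack}. In each round it uses the pads of
the active members to steer the true loss in a random direction. An accurate
mechanism must detect the direction. The attack records which pads the answers
rely on, and it stops using members who are relied on too much.
By~\eqref{eq:bounded}, each increment of $Z_j$ has absolute value at most $1$.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Input:} A population and a number of rounds $k$.

\textbf{Attack:} Make every member $j$ active and set $Z_j\leftarrow0$.
For $t=1,\dots,k$:
\begin{enumerate}
\item Draw $p_t$ uniformly from $[-1,1]$. Set $\mu_j\leftarrow p_t/(4\sqrt m)$
for all $j$.
\item Independently for each cell $b$, draw a probe and pads from $P_b$. Let
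$A_b$ be the set of active members of $b$, and let $g_b=g_{A_b}(\mu,\xi)$. Draw
$\sigma_b\in\signs$ with mean $g_b$.
\item Submit $f_{a,\sigma}$ and receive $R_t$. Set $u_t\leftarrow1$ if $R_t<1/2$,
and $u_t\leftarrow-1$ otherwise.
\item For each cell $b$ and each $j\in A_b$, add
\[
\Delta_{j,t}=(1-p_t^2)\,u_t\,\frac{\sigma_b\,\partial_jg_b}{1+\sigma_bg_b}
\]
to $Z_j$. Draw a fresh $U$ uniformly from $[0,1]$, and retire $j$ if
$Z_j>10\sqrt k+U$.
\end{enumerate}
\end{minipage}}
\caption{The steering attack. For a retired member we put $\Delta_{j,t}=0$.}
\label{fig:attack}
\end{figure}

Generate each holdout point by choosing a uniform member $j$ and then drawing
from $\cD_j$. Call the chosen members \emph{insiders} and the others
\emph{outsiders}. The \emph{real game} runs the attack against the mechanism. The
\emph{blinded game} is the same, except that each pad of an outsider is
overwritten by a fresh uniform sign as soon as it is drawn.

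Let $F\in\bits$ indicate that more than half of the members are retired at the
end. We compare the two games through the statistic
\[
W=2F+\frac1k\sum_{t=1}^kp_tu_t\ \in[-1,3].
\]

\begin{theorem}\label{thm:attack}
Fix a population and a mechanism with $n$ holdout points.
\begin{enumerate}
\item[(a)] If $n\le\min\{N/100,\sqrt{mk}/20\}$, then $\E W\le0.155$ in the
blinded game.
\item[(b)] Suppose the population is $\rho$-responsive, $B\ge(400/\rho)^2$, and
the mechanism is $\alpha$-accurate with $\alpha\le\lambda\rho/(40\sqrt m)$. Then
$\E W\ge0.27$ in the real game.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal H_t$ consist of the holdout, the identities of the insiders, the
coins of the mechanism, and everything drawn before round $t$. We begin with (a).

\begin{claim}\label{claim:score}
In the blinded game, $\E[\Delta_{j,t}\mid\mathcal H_t]=0$ for every outsider $j$,
and
\[
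\E\Bigl[\sum_j\Delta_{j,t}\Bigm|\mathcal H_t\Bigr]
=8\sqrt m\;\E[p_tu_t\mid\mathcal H_t].
\]
\end{claim}

\begin{proof}
Given $\mathcal H_t$, the sign $u_t$ is a fixed function $u(a,\sigma)$. Allow the
$\mu_j$ to vary separately and consider the polynomial
\[
G(\mu)=\E_{a,\xi}\sum_{\sigma\in\signs^B}u(a,\sigma)
\prod_b\frac{1+\sigma_b\,g_{A_b}(\mu,\xi)}2 .
\]
Differentiating the product shows that
\[
\E[\Delta_{j,t}\mid\mathcal H_t,p_t]=(1-p_t^2)\,\partial_jG(\mu),
\]
where $\mu$ has the value used in round $t$.

The expression inside the expectation defining $G$ depends on $\mu_j$ and $\xi_j$
only through their product, and it is affine in that product. If $j$ is an
outsider, then $\xi_j$ has mean zero and is independent of the probes and of the
other pads. Hence $G$ does not depend on $\mu_j$, which proves the first
statement.

For the second, let $h(p)$ be the value of $G$ when every $\mu_j$ equals
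$p/(4\sqrt m)$. Then $h(p)=\E[u_t\mid\mathcal H_t,p_t=p]$, and at this point
$\sum_j\partial_jG=4\sqrt m\,h'(p)$. Integration by parts gives
\[
\frac12\int_{-1}^1(1-p^2)h'(p)\,dp=\int_{-1}^1p\,h(p)\,dp
=2\,\E[p_tu_t\mid\mathcal H_t].\qedhere
\]
\end{proof}

By the claim, the total $Z_j$ of an outsider is a martingale with increments
bounded by $1$. Kolmogorov's inequality shows that it ever exceeds $10\sqrt k$
with probability at most $1/100$. The expected number of retired members is thus
at most $n+N/100\le N/50$. Markov's inequality gives $\E F\le1/25$.

A member whose total exceeds $10\sqrt k+1$ is retired at once. So
$Z_j\le10\sqrt k+2\le12\sqrt k$ at all times. Summing the claim over the rounds,
\[
8\sqrt m\sum_{t=1}^k\E[p_tu_t]=\E\sum_{j\text{ insider}}Z_j\le12\,n\sqrt k .
\]
Therefore $\E W\le2/25+1.5\,n/\sqrt{mk}\le0.155$.

We turn to (b). Let $V_t=N^{-1}\sum_b\sigma_b\Phi_b(a_b)$ in round $t$. Given
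$\mathcal H_t$ and $p_t$, the cells are independent, so $V_t$ has variance at most
$Bm/N^2=1/(Bm)$. Also $\E[\sigma_b\Phi_b]=\E[g_b\Phi_b]$, which is odd in $p_t$.

Suppose that $|p_t|\ge1/10$ and that at least half of the members are active. By
responsiveness, the conditional mean of $\sgn(p_t)V_t$ is at least
$\rho/(20\sqrt m)$. By Chebyshev's inequality,
\begin{equation}\label{eq:edge}
\sgn(p_t)\,V_t>\frac\rho{40\sqrt m}
\end{equation}
fails with conditional probability at most $1600/(\rho^2B)\le1/100$.
If~\eqref{eq:edge} holds and $R_t$ is within $\alpha$ of the true loss,
then~\eqref{eq:loss} forces $u_t=\sgn(p_t)$.

So $u_t\ne\sgn(p_t)$ requires one of four events: $|p_t|<1/10$; $F=1$; the failure
of~\eqref{eq:edge} just described; or an inaccurate answer. We have
$\E|p_t|=1/2$, and the first event contributes $1/200$ to this expectation. Hence
\[
\E[p_tu_t]\ge\frac12-2\Bigl(\frac1{200}+\E F+\frac1{100}+\frac1{10}\Bigr)
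=0.27-2\,\E F .
\]
Averaging over $t$ completes the proof.
\end{proof}

\subsection{From an accurate mechanism to a distinguisher}

For $0\le j\le N$, \emph{hybrid $j$} overwrites the pads of the outsiders among
the first $j$ members. At the end it accepts with probability $(1+W)/4$. Hybrid
$0$ is the real game and hybrid $N$ is the blinded game.

The hybrids can be run with finite precision. Real numbers affect only the choice
of signs, the retirements and the final acceptance. Each of these decisions
compares a computed number with a fresh uniform variable. Working with
$O(\log(kN))$ bits therefore changes the acceptance probability by at most
$1/(160N)$.

\begin{corollary}\label{cor:hybrid}
Draw a random population with fixed parameters $(B,m,\lambda)$ that is
$\rho$-responsive with probability at least $0.99$. Suppose a mechanism is
$\alpha$-accurate and
\begin{equation}\label{eq:conditions}
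B\ge\Bigl(\frac{400}\rho\Bigr)^2,\qquad
\alpha\le\frac{\lambda\rho}{40\sqrt m},\qquad
n\le\min\Bigl\{\frac{Bm}{100},\frac{\sqrt{mk}}{20}\Bigr\}.
\end{equation}
Then for some $j$, the acceptance probability of the finite-precision hybrid $j-1$
exceeds that of hybrid $j$ by at least $1/(80N)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:attack}, $\E W\ge0.99\cdot0.27-0.01>0.255$ in the real game
and $\E W\le0.155$ in the blinded game. Their acceptance probabilities differ by
at least $1/40$, so some consecutive pair differs by at least $1/(40N)$. Rounding
costs at most half of this.
\end{proof}

We will use two facts about this pair of hybrids. They coincide when $j$ is an
insider. When $j$ is an outsider, running them requires only the holdout, the
probes and the pads, provided that the map $(a,\sigma)\mapsto f_{a,\sigma}$ is
public. In particular it requires neither $\cD_j$ nor the functions $\Phi_b$.

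\section{A tight lower bound for conjunctions}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:parity} holds. For every $\epsilon\in(0,1)$ and
$C\ge1$ there are constants $c_0>0$ and $s$ with the following property. Let $d$
be large, $k\le d^C$ and $d^{-C}\le\alpha\le c_0$. Every mechanism of size at most
$d^C$ that is $\alpha$-accurate on $k$ conjunctions over $\bits^d$ has
\[
n\ge c_0\min\left\{\frac{d^{1-\epsilon}}{\alpha^2},\ \frac{\sqrt k}\alpha\right\}.
\]
This holds even if accuracy is required only for distributions whose points have
exactly $s$ nonzero features.
\end{theorem}

The first two bounds of Section~\ref{sec:upper} show that the theorem is nearly
tight. The third shows that without a limit on size, the factor $d^{1-\epsilon}$
can be replaced by a polylogarithm.

\begin{proof}
Let $w$ be a constant to be fixed at the end. Set
\[
\ell=\lfloor d^\epsilon\rfloor,\quad
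B=\Bigl\lfloor\frac d{2\ell+2}\Bigr\rfloor,\quad
\lambda=2^{-w-1},\quad
\rho=\frac1{60},\quad
\beta=\frac{\lambda\rho}{40},\quad
m=\Bigl\lfloor\frac{\beta^2}{\alpha^2}\Bigr\rfloor .
\]
Take $s=w+1$ and $c_0=\beta^2/1000$. Since $\alpha\le\beta$, we have $m\ge1$ and
$\beta^2/(2\alpha^2)\le m\le d^{2C}$.

\medskip\noindent\emph{The population.}
Use features $x_{b,u,v}$ with $b\in[B]$, $u\in\{0,\dots,\ell\}$ and $v\in\signs$.
Any remaining features are always zero. Give each member $j$ an independent
uniform $w$-element key $T_j\subseteq[\ell]$, and write
$\chi_j(a)=\prod_{u\in T_j}a_u$.

To draw from $\cD_j$ for $j$ in cell $b$, choose uniform signs $\pi_u$ for
$u\in T_j\cup\{0\}$. Set the $w+1$ features $x_{b,u,\pi_u}$ to one and all others
to zero. The label is $1$ exactly when $\prod_u\pi_u=1$.

A probe $a_b$ is uniform in $\signs^\ell$. The pads are $\xi_j=e_j\chi_j(a_b)$,
where the $e_j$ are independent signs of mean $1/2$. Put
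$\Phi_b=\sum_{j\in b}\chi_j$. Given probes and signs, write $a_{b,0}=\sigma_b$ and
define the conjunction
\[
f_{a,\sigma}(x)=\bigwedge_{b=1}^B\ \bigwedge_{u=0}^{\ell}\neg\,x_{b,u,-a_{b,u}}.
\]
It accepts a point of member $j$ exactly when $\pi_u=a_{b,u}$ for all
$u\in T_j\cup\{0\}$. This has probability $\lambda$, and in that case
$\prod_u\pi_u=\sigma_b\chi_j(a_b)$. Labels are balanced, so the loss under $\cD_j$
is $1/2-\lambda\sigma_b\chi_j(a_b)$. This proves~\eqref{eq:loss}.

\begin{claim}\label{claim:responsive}
The population is $\rho$-responsive with probability at least
$1-Bm^4/\binom\ell w$.
\end{claim}

\begin{proof}
By a union bound, with the stated probability no cell contains two or four
distinct members whose keys have empty symmetric difference. Assume this. Fix a
cell $b$ and a set $A\subseteq b$, and let $Y=\sum_{j\in A}\xi_j$. Orthogonality of
distinct parities gives
\[
\E\Phi_b^2=m,\qquad \E[Y\Phi_b]=|A|/2,\qquad \E Y^4\le3|A|^2 .
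\]
Let $p\in[0,1]$, $\mu=p/(4\sqrt m)$ and $\theta=\arctan\mu$. Then
$p/(5\sqrt m)\le\theta\le1/(4\sqrt m)$, and
\[
g_A=\tfrac13(1+\mu^2)^{|A|/2}\sin(\theta Y).
\]
Using $|\sin x-x|\le x^2/2$ and the Cauchy--Schwarz inequality,
\[
\E[\sin(\theta Y)\Phi_b]
\ge\frac{\theta|A|}2-\frac{\theta^2}2\sqrt{3m}\,|A|
\ge\frac{\theta|A|}4 .
\]
Hence $\E[g_A\Phi_b]\ge p|A|/(60\sqrt m)$.
\end{proof}

Since $Bm^4\le d^{8C+1}$, this probability is at least $0.99$ when
$w>2(8C+1)/\epsilon$ and $d$ is large.

\medskip\noindent\emph{The reduction.}
Suppose that $n\le\min\{Bm/100,\sqrt{mk}/20\}$. For large $d$ all
of~\eqref{eq:conditions} holds. Let $j$ be the member given by
Corollary~\ref{cor:hybrid}, and let $b$ be its cell.

We build a distinguisher that receives $k$ examples $(a,\xi)$. It draws the keys
of all members other than $j$, and it chooses the insiders. If $j$ is an insider,
it rejects. Otherwise it generates the holdout and runs the attack against the
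mechanism. In round $t$ it uses the $t$-th example as the probe of cell $b$ and the
pad of member $j$. It produces all other probes and pads as hybrid $j-1$
prescribes, using the keys it knows.

Conditioned on $j$ being an outsider, this is hybrid $j-1$ if the examples are
noisy parities, and hybrid $j$ if their labels are uniform. The advantage is
therefore at least $1/(80N)$. Fixing the coins of the distinguisher gives a
circuit of size at most $d^{C'}$ and advantage at least $d^{-C'}$, where $C'$
depends only on $C$. In particular $C'$ does not depend on $w$, since any parity on
$\ell$ bits takes $O(\ell)$ gates.

Now fix $w$ large enough for the bound after Claim~\ref{claim:responsive} and for
Assumption~\ref{ass:parity} with $c=2C'/\epsilon$. The distinguisher contradicts
the assumption. For large $d$ we have $B\ge d^{1-\epsilon}/5$, and so
\[
n>\min\Bigl\{\frac{Bm}{100},\frac{\sqrt{mk}}{20}\Bigr\}
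\ge\min\Bigl\{\frac{\beta^2d^{1-\epsilon}}{1000\,\alpha^2},\
\frac{\beta\sqrt k}{30\,\alpha}\Bigr\}.\qedhere
\]
\end{proof}

\subsection{Remark on what the participant must know}

Attacks of this kind are sometimes criticized because the analyst knows secrets
about $\cD$; see~\cite{NST23}. Here the only secrets are the keys, and each
training example displays the cell and the key of its member. A training set of
size $O(N\log N)$ reveals all keys with high probability. The proof works equally
with the smallest $B$ allowed by~\eqref{eq:conditions}, for which
$N=O(n+1/\alpha^2)$. So a participant can run the attack in polynomial time from
a training set that exceeds the holdout by a logarithmic factor.

\section{A fixed error for linear classifiers}

The constant $c_0$ above shrinks as $w$ grows, because a conjunction captures only
a $2^{-w}$ fraction of a parity. A linear classifier can capture most of it. We
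use the approximation of parities by polynomial thresholds that
Daniely~\cite{Dan16} applied to the hardness of learning halfspaces.

\begin{theorem}\label{thm:linear}
Suppose the $(\ell,\ell/2)$ noisy parity problem is $2^{\ell^{0.51}}$-hard for all
large even $\ell$. Fix $C\ge1$. For large $d$, every mechanism of size at most
$d^C$ that is $(1/2500)$-accurate on $k\le d^C$ linear classifiers over $\bits^d$
has $n\ge\min\{d^{1-o(1)},\sqrt k/20\}$.
\end{theorem}

\begin{proof}
Let $w=\lceil(\log d)^{1.98}\rceil$, $\ell=2w$ and $m=1$. Choose keys, probes and
pads as before, and write $T_b$ for the key of cell $b$. Let $h_b(a)$ be the number
of $u\in T_b$ with $a_u=-1$.

Take a polynomial $Q$ with integer coefficients and degree at most $4\sqrt w$,
with all roots at half-integers, such that $\sgn Q(h)=(-1)^h$ for every integer
$h$ within $2\sqrt w$ of $w/2$. Put $\Phi_b(a)=\sgn Q(h_b(a))$. By Chebyshev's
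inequality, $h_b$ leaves this interval with probability at most $1/16$. Hence
$\E[\xi\Phi_b]\ge7/16$. For a single active member $g_A=p\xi/12$, so the
responsiveness inequalities hold with $\rho=7/192$.

Use features $x_{b,\pi,J}$ with $\pi\in\signs$ and $J\subseteq[\ell]$,
$|J|\le4\sqrt w$. A cell takes $2^{O(\sqrt w\log w)}=d^{o(1)}$ features, so there
is room for $B=d^{1-o(1)}$ cells. A point from cell $b$ has a uniform sign $\pi$,
and its label is $1$ exactly when $\pi=1$. Its nonzero features are the
$x_{b,\pi,J}$ with $J\subseteq T_b$.

The count $h_b(a)$ is linear in the indicator vector of $T_b$. Expanding $Q$ gives
\[
Q(h_b(a))=\sum_{J\subseteq T_b,\ |J|\le4\sqrt w}c_J(a),
\]
where the integers $c_J(a)$ do not depend on the key and can be computed in time
$\mathrm{poly}(d)$. Let $f_{a,\sigma}$ give the feature $x_{b,\pi,J}$ the weight
$\pi\sigma_bc_J(a_b)$, with constant term zero. It is correct on cell $b$ exactly
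when $\sigma_b\Phi_b(a_b)=1$. So~\eqref{eq:loss} holds with $\lambda=1/2$, and
$\lambda\rho/40>1/2500$.

If $n\le\min\{B/100,\sqrt k/20\}$, the reduction in Theorem~\ref{thm:main} yields a
distinguisher of size $d^{O(1)}$ and advantage $d^{-O(1)}$. This contradicts the
hypothesis, because $2^{\ell^{0.51}}=d^{\omega(1)}$.
\end{proof}

\section{A lower bound from worst-case learning}

Our last result assumes no hard distribution of instances. By the third bound of
Section~\ref{sec:upper}, the mechanisms in its hypothesis exist if the limit on
size is dropped.

\begin{theorem}\label{thm:dnf}
Suppose there are $\epsilon\in(0,1)$ and $C\ge1$ such that, for all $d\ge2$ and
$\alpha\in(0,1/2)$, some mechanism of size at most $(d/\alpha)^C$ is
$\alpha$-accurate on $d^2$ conjunctions over $\bits^d$ with
$n\le d^{1-\epsilon}/\alpha^C$. Then DNF formulas are PAC learnable from random
examples, under every distribution, by randomized circuits of polynomial size.
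\end{theorem}

\begin{proof}
Fix $\ell$ and $\gamma\in(0,1)$, and write $\AND_T(a)=\prod_{u\in T}a_u$ for
$a\in\bits^\ell$. An \emph{instance} is a distribution $P$ on pairs
$(a,\xi)\in\bits^\ell\times\signs$, together with a set $T\subseteq[\ell]$ such
that $\E_P[\xi\,\AND_T(a)]\ge\gamma$. Let $P^\circ$ be $P$ with $\xi$ replaced by
an independent uniform sign. The \emph{advantage} of a test on an instance is its
acceptance probability on $k$ draws from $P$, minus that on $k$ draws from
$P^\circ$.

\begin{claim}\label{claim:average}
There are $k,M,1/\eta\le\mathrm{poly}(\ell/\gamma)$ such that, for every finitely
supported distribution $\Pi$ on instances, some circuit of size $M$ has expected
advantage at least $\eta$ under $\Pi$.
\end{claim}

\begin{proof}
Let $m=1$, and give each of $B$ cells an independent instance
$(P_b,T_b)\sim\Pi$. Cell $b$ has features $x_{b,u}$ for $u\in[\ell]$ and
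$x'_{b,\pi}$ for $\pi\in\signs$, so $d=B(\ell+2)$. A point from cell $b$ has a
uniform sign $\pi$, and its label is $1$ exactly when $\pi=1$. Its nonzero
features are $x'_{b,\pi}$ and the $x_{b,u}$ with $u\in T_b$. The conjunction
\[
f_{a,\sigma}=\bigwedge_b\Bigl(\neg\,x'_{b,-\sigma_b}\wedge
\bigwedge_{u:\,a_{b,u}=0}\neg\,x_{b,u}\Bigr)
\]
accepts this point exactly when $\pi=\sigma_b$ and $\AND_{T_b}(a_b)=1$.
So~\eqref{eq:loss} holds with $\lambda=1/2$ and $\Phi_b=\AND_{T_b}$. Since
$g_A=p\xi/12$ for an active member, the population is $(\gamma/12)$-responsive.

Take $\alpha=\gamma/960$ and $k=d^2$. Let $B$ be the least integer with
$B\ge(4800/\gamma)^2$ and $B^\epsilon\ge100(\ell+2)/\alpha^C$. The assumed
mechanism then has $n\le B/100\le\sqrt k/20$, so~\eqref{eq:conditions} holds.

Let $j$ be given by Corollary~\ref{cor:hybrid}. Use the $k$ challenge examples as
the probes and pads of cell $j$, and reject if $j$ is an insider. This test has
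expected advantage at least $\eta=1/(80B)$. Everything else it uses is independent
of the challenge instance: the holdout, the other probes and pads, and all coins.
Fix these by averaging. The resulting circuit has size $\mathrm{poly}(\ell/\gamma)$,
with a bound that does not depend on $\Pi$.
\end{proof}

\emph{One test for all instances.}
Associate with each instance the vector of advantages of the finitely many
circuits of size $M$. By Claim~\ref{claim:average}, the convex hull of these
vectors misses the open convex set in which all coordinates are less than $\eta$.
A separating hyperplane has a nonnegative normal vector. After normalization, this
vector is a distribution on circuits with expected advantage at least $\eta$ on
every instance.

Sample $O(k\ell/\eta^2)$ circuits from this distribution. By Hoeffding's
inequality and a union bound, some such list matches the acceptance probability to
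within $\eta/4$ on all $2^{k(\ell+1)}$ inputs. Running a random circuit from the
list gives a test $D$ of polynomial size with advantage at least $\eta/2$ on every
instance.

\emph{From the test to a predictor.}
We use Yao's argument~\cite{Yao82}. Given $k$ examples and a new point $a$, choose
$i\in[k]$ uniformly and put $a$ in position $i$. Replace the labels in positions
$i,\dots,k$ by fresh signs, and let $\xi'$ be the sign in position $i$. Predict
$\xi'$ if $D$ accepts, and $-\xi'$ otherwise.

Let $q_i$ be the acceptance probability when the first $i$ labels are true and the
rest are fresh. For fixed $i$, the expected product of the prediction and the true
label is $2(q_i-q_{i-1})$. On average over $i$ it is at least $\eta/k$. Fixing the
examples and coins at random therefore gives a hypothesis with correlation at
least $\eta/(2k)$, with probability at least $\eta/(2k)$.

\emph{From the predictor to a learner.}
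Let the target be a DNF formula with $r$ terms. After adding the negated variables
we may take it to be monotone in $\ell$ variables. Let $\xi=1$ on its satisfying
assignments and $\xi=-1$ elsewhere, and set $\gamma=1/(3r)$. Consider any input
distribution. If $\Pr\{\xi=1\}<1/3$, then the constant $-1$ has correlation at
least $1/3$. Otherwise some term $T$ is satisfied with probability at least
$\gamma$. Since $\xi=1$ whenever that term is satisfied, the examples form an
instance.

Repeating the predictor and testing the candidates on fresh examples thus finds,
with high probability, a hypothesis with correlation $1/\mathrm{poly}(\ell r)$.
Schapire's boosting theorem~\cite{Sch90} converts any learner with such a guarantee
under all distributions into a PAC learner, with polynomial overhead.
\end{proof}

\section{Conclusion}

The Ladder avoids the hardness of adaptive estimation by limiting what the
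organizer reports. Under the assumptions above, limiting participants to
conjunctions or linear classifiers does not avoid it. An efficient organizer who
scores every submission needs nearly enough data either for uniform convergence
over the whole class, or for $k$ arbitrary classifiers.

Two questions remain open. The first is whether conjunctions need $d^{1-o(1)}$
points at a fixed error such as $0.01$. The second is how much of the factor
$d^\epsilon$ in Theorem~\ref{thm:main} can be removed.

\end{document}
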